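# Risk Bounds for Sigmoidal Networks via a Turán-Type Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known risk bounds for selecting a neural network by penalization exceed those for linear sieves by the logarithms of the sample size and of a bound on the outer weights. We show that neither logarithm is needed for networks with one hidden layer of logistic units. Consider $k$ units, $D$ parameters, inner weights bounded by $H$, arbitrary outer weights and a design with a bounded density. The model then has metric dimension $O(D\log(DH))$ at every scale and around every point, singular or not. Penalized least squares therefore works with a penalty of order $D\log(DH)/n$. For large $n$ this is the order of the minimax risk once $H$ exceeds a fixed power of $D$. In classification, the mean number of ways in which the networks label a sample is $(nDH)^{O(D)}$, whereas the classical Vapnik–Chervonenkis bound has an exponent of order $k^2D^2$.

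These results rest on an inequality of Turán's type. Whatever the cancellations between its units, a network behaves like a polynomial whose degree is a fixed power of $kH$. Clearing denominators only gives a degree of order $2^k$. The proof isolates those poles of the network whose index is a prime number.

*AMS subject classifications.* Primary 62G05, 62G08; secondary 41A17, 68T07.

*Key words and phrases.* Penalization, model selection, neural networks, metric dimension, power sums, Remez inequality.

## 1 Introduction

Suppose that a function $s$ on $[-1,1]^q$ is to be recovered from $n$ noisy observations by fitting networks

$$t(x)=\beta_0+\sum_{j=1}^k\beta_j\,\sigma(a_j^Tx+b_j),\qquad \sigma(u)=\frac1{1+e^{-u}},$$

the size of the network being chosen by a penalized least squares criterion. Barron, Birgé and Massart (1995) bound the risk of such procedures by a multiple of the accuracy index

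$$\inf_m\{d^2(s,S_m)+pen(m)\},$$

and the question is how small the penalty may be. For regular nested linear sieves of dimensions $D_m$ they allow the order $D_m/n$. For networks their Theorem 6 requires an additional factor $\log(RH(1+n/D_m))$, where $R$ bounds the outer weights $\beta_j$ and $H$ the inner weights $(a_j,b_j)$. They attribute the difference to geometry. A small ball of a linear space is a scaled copy of a large one, and they regard networks as lacking this homogeneity.

There is a real obstacle. A network may be small while its outer weights are enormous, because nearly equal units cancel. A small ball thus contains finite differences of high order, with units merging or flattening at unrelated speeds. A mesh on the parameters has to be refined as the ball shrinks, and this produces the factor $\log n$.

We prove that sigmoidal networks are nevertheless homogeneous, with a dimension which is nearly their number of parameters. Both $n$ and $R$ disappear from the logarithm, and a lower bound shows that $H$ has to remain. Since the outer weights are free, the method also controls the signs of networks without a margin condition. There the gain over the available bounds is a power of the size of the network.

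Let us place these results among earlier ones. Barron (1994) and Barron, Birgé and Massart (1995) discretize bounded weights. For unrestricted weights and real inputs, the best bound we know is that of Karpinski and Macintyre (1997), who show that the Vapnik–Chervonenkis dimension is $O(k^2D_m^2)$. Bartlett and Williamson (1996) obtain a nearly linear bound when the inputs lie on a lattice, and we borrow their change of variables.

Rates without $\log n$ are known for some singular models. Watanabe (2009) treats analytic models asymptotically, at a fixed true distribution. Gassiat and van Handel (2014) bound the local entropy of location mixtures around a fixed mixture. For Gaussian location mixtures, Doss, Wu, Yang and Zhou (2023) obtain a uniform bound, with effective dimension $k^4q+(2k)^{2k+2}$. Compton et al. (2026) deal with mixtures of known densities. In the other direction, Fukumizu (2003) shows that the likelihood ratio of a redundant network grows at least like $\log n$ when the inner weights are free. We know of no earlier bound for sigmoidal networks which is uniform over the model, nearly linear in $D_m$ and free of $\log n$.

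Our main tool is modeled on the power sum method of Turán (1984), which Nazarov (1994) developed into a Remez inequality for exponential sums. Chen, Kane, Price and Song (2016) use related facts to learn sparse trigonometric sums without a frequency gap. The form of our inequality is what Batenkov and Yomdin (2016) call Taylor domination. Turán's method concerns finitely many nodes, whereas each sigmoid has infinitely many poles. That the poles identify a network is the idea of Fefferman (1994). We need a quantitative version which survives the merging of units.

Section 2 states the results, Section 3 gives further examples and Section 4 discusses their scope. The proofs occupy Section 5, and two auxiliary lemmas are kept for Section 6.

## 2 Presentation of the framework and main results

### 2.1 Structure of the sieves

Let $\mathcal X=[-1,1]^q$, let $\lambda$ be the uniform probability on $\mathcal X$ and let $\|\cdot\|_\infty$ be the supremum over $\mathcal X$. The design distribution is $\mu$. The norm and distance of $\mathbb L^2(\mu)$ are $\|\cdot\|$ and $d$. We write $\mu\le B\lambda$ when $\mu$ has a density bounded by $B$ with respect to $\lambda$. The value $B=\infty$ means that $\mu$ is arbitrary.

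For a pair $m=(k,H)$ of positive integers we set

$$\bar S_m=\Big\{\beta_0+\sum_{j=1}^k\beta_j\,\psi(a_j^Tx+b_j)\ \Big|\ \beta\in\mathbb R^{k+1},\ |a_j|_1+|b_j|\le H\Big\},\qquad D_m=k(q+2)+1 .$$

Unless otherwise stated $\psi=\sigma$. The hyperbolic tangent is covered by doubling $H$. The set $\bar S_m$ is a cone, and differences of its elements belong to $\bar S_{(2k,H)}$.

The letter $\kappa$ stands for positive numerical constants, which may change from line to line when they carry no index. A set is $\delta$-separated if its points are at mutual distances at least $\delta$.

### 2.2 Some typical results

#### 2.2.1 Networks and polynomials

The first theorem gives networks two classical properties of polynomials of degree $\nu_m$.

**Theorem 1** *There is a number $\nu_m\le(2kH)^{\kappa_1}$ such that, for all $f\in\bar S_m$ and all Borel sets $E\subset\mathcal X$ with $\lambda(E)>0$,*

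$$\|f\|_\infty\le\Big(\frac{2q}{\lambda(E)}\Big)^{\nu_m}\sup_E|f| . \tag{2.1}$$

*If $q=1$ and $f\ne0$, then $f$ has at most $\nu_m$ zeros in $[-1,1]$, counted with multiplicity.*

#### 2.2.2 Metric dimension

**Theorem 2** *Let $\mu\le B\lambda$ with $B<\infty$, and let $0<\delta\le r$. A $\delta$-separated subset of $\bar S_m$ which lies in a ball of radius $r$ of $\mathbb L^2(\mu)$ has cardinality at most*

$$\big[D_mH\log(eB)\,r/\delta\big]^{\kappa_2D_m}.$$

As for a linear space, the bound depends on $r$ and $\delta$ only through their ratio, and not at all on the center of the ball.

#### 2.2.3 Least squares estimators

We observe $Y_i=s(X_i)+W_i$ for $1\le i\le n$. The $X_i$ have distribution $\mu$, and all the variables $X_i$, $W_i$ are independent. For a known $\xi>0$ we assume that $\|s\|_\infty\le\xi$ and that $\mathbb E[e^{\theta W_i}]\le e^{\theta^2\xi^2/2}$ for all real $\theta$. Let

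$$S_m=\{t\in\bar S_m\mid\|t\|_\infty\le\xi\},\qquad \gamma_n(t)=\frac1n\sum_{i=1}^n(Y_i-t(X_i))^2 .$$

**Theorem 3** *Let $\mu\le B\lambda$ with $1\le B\le\infty$, and suppose that for all $m=(k,H)$*

$$pen(m)\ge\kappa_3\,\xi^2\,\frac{D_m}{n}\,\log\big[D_mH\log(e(B\wedge n))\big].$$

*Let $\hat s\in S_{\hat m}$ minimize $\gamma_n(t)+pen(m)$ over all $m$ and $t\in S_m$, up to an error $\varepsilon\ge0$. Then*

$$\mathbb E[d^2(s,\hat s)]\le4\inf_m\{d^2(s,S_m)+pen(m)\}+4\varepsilon .$$

With a bounded density, the sample size enters the penalty only through $1/n$. With no assumption on the design, $\log n$ is replaced by $\log\log n$.

The remaining logarithm of $H$ cannot be removed. Denote by $R_n(S_m)$ the minimax quadratic risk over $S_m$ when $\mu=\lambda$ and the errors are $\mathcal N(0,\xi^2)$.

**Proposition 1** *If $k\ge2$, $H\ge\kappa_4D_m^4$ and $n\ge H^2$, then*

$$\kappa_5^{-1}\,\xi^2\,\frac{D_m\log H}{n}\le R_n(S_m)\le\kappa_5\,\xi^2\,\frac{D_m\log H}{n}.$$

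#### 2.2.4 Classification

Let $V_{m,n}$ be the number of distinct vectors $(\mathbb 1\{f(X_i)>0\})_{i\le n}$ obtained as $f$ ranges over $\bar S_m$. Bounding the outer weights would not reduce this number, since signs are invariant under scaling.

**Theorem 4** *If the $X_i$ are independent with distribution $\mu\le B\lambda$, $B<\infty$, then*

$$\mathbb E[V_{m,n}]\le\big[nD_mH\log(eB)\big]^{\kappa_6D_m}.$$

Suppose that the $X_i$ carry binary labels, the pairs being i.i.d. By symmetrization and Jensen's inequality, the expected largest gap between the empirical and true error rates of these classifiers is at most $2\sqrt{2\log(2\mathbb E[V_{m,n}])/n}$. A sample of size nearly linear in $D_m$ is therefore enough for uniform convergence.

### 2.3 Outline of the arguments

Along a line, the Taylor coefficients of a network are power sums of the reciprocals of its poles. The poles of one unit are the points $x+ily$, with $l$ odd. We group nearly equal units into clusters and single out the cluster which dominates a window of power sums.

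Much steeper clusters may share poles with this one, but they carry little weight there. Each of the remaining clusters can approach its poles at no more than one prime value of $l$. Many of its poles can thus be isolated, and together they determine its size. Polynomially many Taylor coefficients then control all the others.

It follows that local Taylor polynomials of moderate degree approximate a network with small *relative* error. After a change of variables these approximations are polynomial in the parameters, and a rank argument bounds their local entropy. The degree enters this last bound only through its logarithm.

## 3 Further examples

### 3.1 Trigonometric sums with estimated frequencies

Theorems 1 to 4 also hold for $\psi=\cos$, with no separation between the frequencies. The proofs use the activation only through Theorem 5 and Lemma 2, and we establish these for both functions.

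### 3.2 Hinged hyperplanes

For $\psi(u)=u\vee0$ the factor $\log n$ is unavoidable, even with small inner weights.

**Proposition 2** *For hinges, if $k\ge3$, $H\ge2$ and $n\ge\kappa_7D_m^8$, then $R_n(S_m)\ge\kappa_8^{-1}\xi^2D_m(\log n)/n$.*

This is the familiar cost of free knots. It shows that the Lipschitz condition, under which Barron, Birgé and Massart treat all these models together, cannot decide whether the logarithm is needed.

### 3.3 Limits of networks

Choose $b\in[0,1]$ at which no derivative of $\sigma$ vanishes. Finite differences of the functions $\sigma(b+j\epsilon u)$, $0\le j\le r$, converge as $\epsilon\to0$ to nonzero multiples of $1,u,\dots,u^r$. Suppose now that $s$ is a sum of $J$ ridge polynomials of degree $r$ in unknown directions, with $\|s\|_\infty\le\xi$. Then $d(s,S_m)=0$ for $m=(J(r+1),2)$. For a design with bounded density, Theorem 3 gives a risk $O(1/n)$, although the outer weights of these approximations diverge.

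### 3.4 Density estimation

Let the observations be i.i.d. with density $s^2$ with respect to $\lambda$, where $s\ge0$, and take $S_m=\{t\in\bar S_m\mid t\ge0,\ \|t\|=1\}$. Birgé (2006) proves the following. Suppose that for every $\delta>0$ each $S_m$ has a $\delta$-net with at most $\exp(\Delta_mx^2)$ points in any ball of radius $x\delta$, $x\ge2$. Suppose also that $\Delta_m\ge1$ and $\sum_me^{-\Delta_m}\le1$. Then an estimator built from tests satisfies

$$\mathbb E[d^2(s,\hat s)]\le\kappa\inf_m\{d^2(s,S_m)+\Delta_m/n\}.$$

By Theorem 2, maximal $\delta$-separated subsets of $S_m$ are such nets, with $\Delta_m=\kappa D_m\log(D_mH)$.

## 4 Linear versus nonlinear sieves

For linear sieves, the ratio between the $\mathbb L^\infty$- and $\mathbb L^2$-norms enters the penalties of Barron, Birgé and Massart through a logarithm. For networks, Theorem 1 only bounds this ratio by the exponential of a polynomial. This suffices because the ratio enters our entropy bound through an iterated logarithm (Theorem 6).

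The polynomial size of $\nu_m$ is essential. Multiplying a network by the product of its denominators gives an exponential sum with up to $2^k$ terms. The classical theory applied to that sum leads to a degree exponential in $k$, and hence to a dimension of order $kD_m$ at best.

Our hypotheses differ from those of the earlier results in three respects:

- The errors in Theorem 3 are subgaussian rather than subexponential.
- We restrict the networks by $\|t\|_\infty\le\xi$, as is usual for linear sieves, instead of clipping them. With free outer weights, clipping a steep parabola creates an arbitrarily narrow notch, as hinges do.
- Theorem 4 needs a bounded density and bounded inner weights, which the bound of Karpinski and Macintyre does not. It does not bound the Vapnik–Chervonenkis dimension itself.

We do not know whether the factor $\log D_m$ is needed when $H$ is small, and we prove nothing about deeper networks or about computation.

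## 5 General results and proofs

### 5.1 A Turán-type inequality

**Theorem 5** *Let $\psi=\sigma$ or $\psi=\cos$. For all positive integers $k,H$ there is a positive integer $M\le\kappa k^2(k^2+H)\log^2(2kH)$ with the following property. If*

$$g(z)=\beta_0+\sum_{j=1}^k\beta_j\psi(a_jz+b_j)=\sum_{r\ge0}c_rz^r$$

*with real parameters, $|a_j|\le1$ and $|b_j|\le H$, then*

$$|c_r|\le e^M2^{-r}\|g\|_*\quad\text{for all }r\ge0,\qquad\text{where }\|g\|_*=\max_{l\le M}|c_l| . \tag{5.1}$$

**Proof:** Only $r>M$ needs attention.

For the cosine and $r\ge1$, we have $r!\,c_r=\sum_j\gamma_j\zeta_j^r$ with $2k$ nodes $\zeta_j$ in the unit disc. Apply Lemma 3 of the Appendix with $\theta=1$, the nodes $\zeta_j/2$ and $h(\zeta)=\zeta^{r-1}$. It gives $r!\,|c_r|\le2^r9^k(2k)!\max_{l\le2k}|c_l|$, and (5.1) follows from $4^r/r!\le e^4$.

Now let $\psi=\sigma$. Units with $a_j=0$ are constant and $\sigma(-u)=1-\sigma(u)$, so we may assume that all $a_j>0$. In the rest of the proof $l$ runs over the odd integers. Set

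$$x_j=-b_j/a_j,\qquad y_j=\pi/a_j,\qquad \gamma_j=\beta_j/a_j,\qquad z_{j,l}=x_j+ily_j .$$

Then $y_j\ge\pi$ and $|x_j|\le Hy_j$. The expansion $\sigma(u)=\frac12+\sum_l(u-i\pi l)^{-1}$, summed symmetrically, gives

$$c_{r-1}=-\Sigma_r,\qquad \Sigma_r=\sum_j\sum_l\gamma_jz_{j,l}^{-r},\qquad r\ge2 .$$

We put $L_0=9k^2+H$, $L=5L_0$ and $N=k(L+2)$.

*Step 1: clusters.* We construct a number $\delta$ with

$$(513L_0)^{-k-2}\le\delta\le(80L_0)^{-2}$$

and a partition of the units into clusters $C$. Each cluster has a center $x_C+iy_C$ chosen among its points $z_{j,1}$, and we write $z_{C,l}=x_C+ily_C$. With $\tau=64L_0\delta$, which is at most $1/(100L_0)$, we require

$$|z_{j,1}-z_{C,1}|\le\delta y_C\ \ (j\in C),\qquad |z_{C',1}-z_{C,1}|\ge2\tau y_C\ \ (C'\ne C). \tag{5.2}$$

We use the hyperbolic distance of the upper half-plane. Start from singletons and $\delta=(80L_0)^{-2}(513L_0)^{-k}$. As long as two centers are within distance $256L_0\delta$, merge their clusters, keep one of the two centers and multiply $\delta$ by $513L_0$. There are fewer than $k$ merges, and every point stays within distance $\delta/2$ of its center. The first part of (5.2) follows from $e^{\delta/2}-1\le\delta$. If the second part failed, the segment joining the two centers would have hyperbolic length at most $4\tau=256L_0\delta$, and the process would not have stopped.

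For $j\in C$ let $u_j=(x_j-x_C)/y_C$ and $v_j=(y_j-y_C)/y_C$. Then

$$z_{j,l}=z_{C,l}+y_C(u_j+ilv_j),\qquad |z_{j,l}-z_{C,l}|\le\delta|z_{C,l}| . \tag{5.3}$$

*Step 2: the size of a cluster.* Let $A_C$ be the supremum of $|\sum_{j\in C}\gamma_jh(u_j,v_j)|$ over the functions $h$ which are holomorphic near the bidisc $\{|u|,|v|\le1/20\}$ and bounded by 1 on it. On this bidisc $y_C|u+ilv|\le|z_{C,l}|/10$. Hence

$$\Big|\sum_{j\in C}\gamma_jz_{j,l}^{-r}\Big|\le A_C\,(0.9\,|z_{C,l}|)^{-r}. \tag{5.4}$$

Conversely, if $\mathcal P$ is any set of $2k-1$ integers in $[1,L_0]$, then

$$A_C\le(120L)^{2k}\max_{p\in\mathcal P}\ \max_{0\le\alpha\le2k-2}\Big|\sum_{j\in C}\gamma_j(u_j+ipv_j)^\alpha\Big| . \tag{5.5}$$

Indeed, the last sum is a polynomial in $p$ of degree at most $2k-2$. By Lagrange's formula its coefficients are at most $(2L)^{2k}$ times the maximum in (5.5). Up to factors of modulus at least 1, these coefficients are the moments $\sum_{j\in C}\gamma_ju_j^{\alpha_1}v_j^{\alpha_2}$ with $\alpha_1+\alpha_2=\alpha$. Lemma 3, used in each variable with $\theta=1/20$, bounds $A_C$ by $60^{2k}$ times the largest modulus of a moment with $\alpha_1,\alpha_2<k$. This proves (5.5).

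*Step 3: a dominant cluster.* Let $K=(2/\delta)^N$ and $r_0=\lceil8\log K\rceil$. Note that $K\ge(120L)^{2k}\ge4kL$. For each of the $k+1$ exponents $r=r_0,r_0+N,\dots,r_0+kN$, choose a cluster which maximizes $A_Cy_C^{-r}$. Some cluster is chosen twice, and from now on $C$ denotes this one. Since $(y_C/y_{C'})^r$ is monotone in $r$, it is also a maximizer at the intermediate exponents. Hence there are integers $r_1\ge r_0$ and $r_2=r_1+N\le r_0+kN$ such that

$$A_{C'}\,y_{C'}^{-r}\le A_C\,y_C^{-r}\quad\text{for all }C'\text{ and }r_1\le r\le r_2 . \tag{5.6}$$

*Step 4: good primes.* Let $C'\ne C$ satisfy $\rho=y_{C'}/y_C\ge1/2$. We say that $C'$ *spoils* an odd prime $p\le9k^2$ if $|z_{C',l}-z_{C,p}|<\tau y_C$ for some $l$. We claim that $C'$ spoils at most one prime.

Suppose that it spoils $p\ne p'$, with indices $l$ and $l'$. Then $|p-l\rho|<\tau$, $|p'-l'\rho|<\tau$ and $0<l,l'\le2L_0$. Therefore $|pl'-p'l|\le4L_0\tau<1$, so that $pl'=p'l$ and $p$ divides $l$. The quotient $l/p$ is odd and $|1-\rho l/p|<\tau$. Since $\rho\ge1/2$, this forces $l=p$. Thus $|y_{C'}-y_C|<\tau y_C$. We also have $|x_{C'}-x_C|<\tau y_C$, and this contradicts (5.2).

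The $j$th prime is at most $j^2$ for $j\ge2$, so at least $3k-1$ odd primes do not exceed $9k^2$. We can therefore choose a set $\mathcal P$ of $2k-1$ of them which no cluster spoils.

*Step 5: isolating a group of poles.* Fix $p\in\mathcal P$ and $0\le\alpha\le2k-2$. Let $z^*=z_{C,p}$, so that $3y_C\le|z^*|\le L_0y_C$, and let $\zeta_{j,l}=z^*/z_{j,l}$. We sort the pairs $(C',l)\ne(C,p)$ into three kinds:

- *high* if $|l|>L$;
- *near* if $|l|\le L$ and $|z_{C',l}-z^*|<\tau y_C$;
- *far* otherwise.

A near pair has $C'\ne C$, and hence $y_{C'}<y_C/2$ by the choice of $p$.

By (5.3), $|\zeta_{j,p}-1|\le2\delta$ for $j\in C$. For a far pair let $\Delta=|z_{C',l}-z^*|$. Then $\Delta\ge64\delta|z^*|$, so $|z_{C',l}|\le\Delta/(32\delta)$. For $j\in C'$, (5.3) now gives $|z_{j,l}-z^*|\ge\Delta/2$ and $|z_{j,l}|\le\Delta/(16\delta)$. Hence $|\zeta_{j,l}-1|\ge8\delta$.

Let $\Pi_1(\zeta)$ be the product of the factors $(\zeta-\zeta_{j,l})/(1-\zeta_{j,l})$ over all far pairs $(C',l)$ and $j\in C'$. There are at most $k(L+1)$ factors. Each has coefficients of $l^1$-norm at most $1/\delta$, and modulus at least $1/2$ on the disc $|\zeta-1|\le4\delta$. On that disc the function

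$$h(\zeta)=\Big[\frac{z^*}{y_C}\Big(\frac1\zeta-1\Big)\Big]^\alpha\frac1{\zeta^{r_1}\Pi_1(\zeta)}$$

is therefore holomorphic and bounded by $1.01^{r_1}2^{k(L+1)}$.

Lemma 3, centered at 1 with $\theta=4\delta$, provides a polynomial $\Pi_2$ of degree less than $k$ which agrees with $h$ at the points $\zeta_{j,p}$, $j\in C$. Its coefficients in powers of $\zeta$ have $l^1$-norm at most $(2/\delta)^k\sup|h|$. Consequently

$$\Pi_1\Pi_2(\zeta)=\sum_{t=0}^N\pi_t\zeta^t,\qquad \sum_t|\pi_t|\le1.01^{r_1}K .$$

Consider the identity

$$\sum_{t=0}^N\pi_t\,(z^*)^{r_1+t}\,\Sigma_{r_1+t}=\sum_{(C',l)}\ \sum_{j\in C'}\gamma_j\,\zeta_{j,l}^{r_1}\,\Pi_1\Pi_2(\zeta_{j,l}). \tag{5.7}$$

On the right, the pair $(C,p)$ contributes exactly $\sum_{j\in C}\gamma_j(u_j+ipv_j)^\alpha$, and the far pairs contribute nothing. For the other pairs and $r_1\le r\le r_2$, inequalities (5.4) and (5.6) give

$$\Big|\sum_{j\in C'}\gamma_j\zeta_{j,l}^r\Big|\le A_C\Big(\frac{y_{C'}\,|z^*|}{0.9\,y_C\,|z_{C',l}|}\Big)^r .$$

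For a near pair $|z_{C',l}|\ge0.99|z^*|$, so the fraction is at most $0.57$. There are at most $k(L+1)$ such pairs. For a high pair $|z_{C',l}|\ge|l|y_{C'}$, so the fraction is at most $L/(4.5|l|)$. Since $\sum_{|l|>L}(L/l)^2\le2L$, the bounds for all near and high pairs add up to at most $4kL\,(0.57)^{r_1}A_C$.

Write $\Sigma^*=\max_{2\le r\le r_2}|\Sigma_r|$. We deduce from (5.7) that

$$\Big|\sum_{j\in C}\gamma_j(u_j+ipv_j)^\alpha\Big|\le1.01^{r_1}K(L_0y_C)^{r_2}\Sigma^*+0.58^{r_1}K^2A_C .$$

*Step 6: conclusion.* We insert this bound in (5.5), whose constant is at most $K$. Since $r_1\ge8\log K$, we have $0.58^{r_1}K^3\le1/2$ and $2K^2\le1.5^{r_1}$. It follows that

$$A_Cy_C^{-r_2}\le L^{r_2}\Sigma^* .$$

By (5.6) the same inequality holds for every cluster. For $r\ge r_2$ we use (5.4), together with $y_{C'}\ge\pi$ and $\sum_l|l|^{-r}\le3$, to get

$$|\Sigma_r|\le3k\,(0.9)^{-r}\pi^{r_2-r}L^{r_2}\Sigma^*\le3k(\pi L)^{r_2}\,2^{-r}\,\Sigma^* .$$

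Finally $r_2\le\kappa k^2L\log L$, so (5.1) holds with $M=\lceil\kappa k^2L\log^2L\rceil$. $\square$

### 5.2 Comparison with polynomials

Let $g$ be as in Theorem 5 and let $g_\ell$ be its Taylor polynomial of degree $\ell$. Summing (5.1), we find for $0<\rho\le1$

$$\sup_{|z|\le1}|g|\le2e^M\|g\|_*,\qquad \sup_{|z|\le\rho}|g-g_\ell|\le e^M(\rho/2)^\ell\|g\|_* . \tag{5.8}$$

**Lemma 1** *Let $0<\epsilon\le1$ and $0<\rho\le\epsilon^2/200$. If $E\subset[0,\rho]$ has Lebesgue measure at least $\epsilon\rho$, then $\|g\|_*\le\rho^{-3M}\sup_E|g|$.*

**Proof:** Let $\ell=2M$. The closure of $E$ contains $\ell+1$ points with consecutive gaps at least $\epsilon\rho/(\ell+1)$. Lagrange's formula at these points and the inequality $(\ell+1)^\ell\le e^\ell\ell!$ give

$$\sup_{|z|=\rho}|g_\ell|\le(4e/\epsilon)^\ell\sup_E|g_\ell| .$$

By Cauchy's estimates and (5.8),

$$\rho^M\|g\|_*\le(4e/\epsilon)^{2M}\sup_E|g|+(4e^3\rho/\epsilon^2)^M\rho^M\|g\|_* .$$

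The last term is at most half the left-hand side, and $(4e/\epsilon)^2\le1/\rho$. $\square$

**Proof of Theorem 1:** Let $|f|$ attain its maximum at $x_0$, and put $\epsilon=\lambda(E)/q$. We use the argument of Brudnyi and Ganzburg (1973). Let $R(\theta)$ be the length of the part of the ray from $x_0$ in direction $\theta$ which lies in $\mathcal X$, and let $e(\theta)$ be the measure of the trace of $E$ on it. The volume of $\mathcal X$ is $\int R^q/q$, and that of $E$ is at most $\int R^{q-1}e$. Hence $E$ occupies a fraction at least $\epsilon$ of some segment $[x_0,x_1]\subset\mathcal X$.

For $0\le t\le2H$, Theorem 5 applies to

$$g^t(z)=f\big(x_0+(t+z)(x_1-x_0)/(2H)\big).$$

If $|t-t'|\le1/2$, Cauchy's estimates and (5.8) give $\|g^{t'}\|_*\le e^{3M}\|g^t\|_*$. Divide $[0,2H]$ into intervals of length $\rho=1/\lceil200/\epsilon^2\rceil$. In one of them, say $[t,t+\rho]$, the points corresponding to $E$ occupy a fraction at least $\epsilon$. By Lemma 1,

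$$\|f\|_\infty\le\|g^0\|_*\le e^{12MH}\|g^t\|_*\le e^{12MH}\rho^{-3M}\sup_E|f| .$$

This gives (2.1) with $\nu_m=\kappa MH$.

Now let $q=1$, $x\in[-1,1]$ and $g(z)=f(x+z/H)$. Some $z_0$ of modulus $1/8$ satisfies $|g(z_0)|\ge8^{-M}\|g\|_*>0$. Jensen's formula on the disc of center $z_0$ and radius $7/8$, together with (5.8), shows that $g$ has at most $4M$ zeros in $|z|\le1/8$. Thus $f$ has at most $32MH$ zeros in $[-1,1]$. $\square$

Suppose that $\mu\le B\lambda$ with $B<\infty$, and let $f\in\bar S_m$ be nonzero. Applying (2.1) to a sublevel set of $|f|$ gives

$$\mu\big(|f|\le\eta\|f\|_\infty\big)\le\epsilon\qquad\text{whenever }\eta<\big(\epsilon/(2qB)\big)^{\nu_m}. \tag{5.9}$$

The choice $\epsilon=3/4$ yields

$$\|f\|_\infty\le4(3qB)^{\nu_m}\|f\| . \tag{5.10}$$

Next, for $x\in\mathcal X$ let $[x]$ be obtained by rounding each coordinate down to a multiple of $1/H$. For $f\in\bar S_m$ and $\ell\ge1$ we define

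$$T_\ell f(x)=g_\ell(1),\qquad\text{where }g(z)=f\big([x]+z(x-[x])\big).$$

Theorem 5 applies to $g$, and Lemma 1 with $\epsilon=1$ gives $\|g\|_*\le200^{3M}\|f\|_\infty$. By (5.8),

$$\|f-T_\ell f\|_\infty\le2^{25M-\ell}\|f\|_\infty . \tag{5.11}$$

We write $w_j=(a_j,b_j)$ and $w=(w_1,\dots,w_k)$.

**Lemma 2** *There are a vector $\omega=\omega(\beta,w)\in\mathbb R^{3D_m}$ and a function $U(w,x)\ge1$ such that both $U(w,x)$ and $U(w,x)\,T_\ell f(x)$ are polynomials in $\omega$ of degree at most $6D_mH\ell$. Their coefficients are bounded measurable functions of $x$. Moreover*

$$|\log U(w,x)-\log U(w',x)|\le(\ell+1)\sum_j|w_j-w'_j|_1 .$$

**Proof:** We have

$$T_\ell f(x)=\beta_0+\sum_{j}\beta_j\sum_{r\le\ell}\frac{(a_j^T(x-[x]))^r}{r!}\,\psi^{(r)}(a_j^T[x]+b_j).$$

For $\psi=\sigma$, let $\omega$ list the $\beta_j$, the coordinates $a_{j\iota}$ of the $a_j$, the numbers $e^{\pm a_{j\iota}/H}$ and the numbers $e^{-b_j}$, padded with zeros. Each $e^{-a_j^T[x]-b_j}$ is a monomial in $\omega$ of degree at most $qH+1$. Since $\sigma'=\sigma-\sigma^2$, the derivative $\sigma^{(r)}$ is a polynomial of degree $r+1$ in $\sigma$. We may therefore take

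$$U(w,x)=\prod_j\big(1+e^{-a_j^T[x]-b_j}\big)^{\ell+1}.$$

The degrees are at most $(\ell+1)(k(qH+1)+1)\le6D_mH\ell$. The last assertion holds because $u\mapsto\log(1+e^{-u})$ is 1-Lipschitz.

For $\psi=\cos$, take $U=1$ and replace the exponentials in $\omega$ by the sines and cosines of the $a_{j\iota}/H$ and of the $b_j$. $\square$

### 5.3 The Main Theorem

**Theorem 6 (Main Theorem)** *Let $Q$ be any probability on $\mathcal X$, let $\Gamma\ge1$ and let $0<\delta\le1$. Every subset of*

$$\{f\in\bar S_m\mid\|f\|_Q\le1,\ \|f\|_\infty\le\Gamma\}$$

*which is $\delta$-separated in $\mathbb L^2(Q)$ has cardinality at most $[D_mH\log(e\Gamma)/\delta]^{\kappa D_m}$.*

**Proof:** Let $\ell=25M+\lceil\log_2(8\Gamma/\delta)\rceil$. By (5.11), the functions under consideration satisfy $\|f-T_\ell f\|_\infty\le\delta/8$, and so $\|T_\ell f\|_Q\le9/8$.

Put $\epsilon=\delta/(20k(\ell+1))$. The $l^1$-ball of radius $H$ in $\mathbb R^{q+1}$ is covered by $(3H/\epsilon)^{q+1}$ balls of radius $\epsilon$. Taking products, we cover the range of $w$ by at most $(3H/\epsilon)^{D_m}$ cells.

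Fix a cell with center $w^0$. On it, $|U(w,x)/U(w^0,x)-1|\le\delta/10$ for all $x$. By Lemma 2,

$$\Phi(\omega)=\frac{U(w,\cdot)\,T_\ell f}{U(w^0,\cdot)}$$

is the value at $\omega$ of a polynomial map from $\mathbb R^{3D_m}$ into $\mathbb L^2(Q)$, of degree at most $6D_mH\ell$. Furthermore

$$\|\Phi(\omega)-f\|_Q\le\frac\delta8+\frac\delta{10}\cdot\frac98\le\frac\delta4 .$$

The members of a $\delta$-separated set whose weights lie in this cell thus have $\delta/2$-separated images in the ball of radius 2. By Lemma 4 their number is at most $(\kappa D_mH\ell/\delta^2)^{6D_m}$.

It remains to multiply by the number of cells, and to note that $\ell\le(2kH)^\kappa+\kappa\log(e\Gamma/\delta)$ and $D_m\ge4$. $\square$

**Proof of Theorem 2:** Subtract one point of the separated set from all its points and divide by $2r$. We obtain a $\delta/(2r)$-separated subset of $\bar S_{(2k,H)}$ in the unit ball of $\mathbb L^2(\mu)$. By (5.10), Theorem 6 applies with $Q=\mu$ and $\log(e\Gamma)\le(D_mH)^\kappa\log(eB)$. $\square$

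### 5.4 Application to least squares estimation

We use Dudley's inequality in the following form [Vershynin (2018), Theorem 8.1.6]. Let $Z$ be a separable process on a pseudometric space $(T,\rho)$, with $\mathbb E[e^{\theta(Z(t)-Z(t'))}]\le e^{\theta^2\rho^2(t,t')/2}$ for all $\theta$. Let $N(\epsilon)$ denote the covering numbers of $T$. Then, with probability at least $1-2e^{-u}$,

$$\sup_{t,t'}|Z(t)-Z(t')|\le\kappa\Big[\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+\sqrt u\,\mathrm{diam}(T)\Big].$$

**Proof of Theorem 3:** By scaling we may take $\xi=1$. Write $g_t=t-s$ and

$$\mathcal D_m=D_m\log\big[D_mH\log(e(B\wedge n))\big],\qquad \Xi(t)=\frac n4\|g_t\|^2-n[\gamma_n(t)-\gamma_n(s)].$$

We first show that, for a numerical constant $\kappa'$,

$$\mathbb E\exp\Big[\frac1{2\kappa'}\sup_{t\in S_m}\Xi(t)\Big]\le5e^{\mathcal D_m/2}. \tag{5.12}$$

We symmetrize while keeping a negative quadratic term, as in Liang, Rakhlin and Sridharan (2015). Let $(X_i')$ be an independent copy of $(X_i)$. Let $Q$ be the average of $\mu$ and the two empirical measures, and put $\rho(t,t')=\sqrt n\|t-t'\|_Q$. Direct computation shows that $\Xi(t)$ is the expectation over $(X_i')$ of $Z(t)-\frac34\rho^2(t,s)$, where

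$$Z(t)=\sum_{i=1}^n\Big[\tfrac34\big(g_t^2(X_i')-g_t^2(X_i)\big)+2W_i\,g_t(X_i)\Big].$$

By Jensen's inequality it suffices to prove (5.12) with $Z(t)-\frac34\rho^2(t,s)$ in place of $\Xi(t)$.

Condition on the unordered pairs $\{X_i,X_i'\}$. This fixes $\rho$, and the orders within the pairs are independent fair choices. We integrate first over the errors and then over the orders, using $|g_t^2-g_{t'}^2|\le4|t-t'|$. For $t,t'\in S_m\cup\{s\}$ this gives

$$\mathbb E\big[e^{\theta(Z(t)-Z(t'))}\big]\le e^{33\theta^2\rho^2(t,t')} .$$

Let $r\ge1$. Take two points of $S_m$ within $\rho$-distance $r$ of $s$, and multiply their difference by $\sqrt n/(2r)$. The resulting $f\in\bar S_{(2k,H)}$ satisfies $\|f\|_Q\le1$ and $\|f\|_\infty\le\sqrt n$. It also satisfies $\|f\|\le\sqrt3$, so (5.10) gives a second bound on $\|f\|_\infty$ when $B<\infty$.

We apply Theorem 6 with the better of these two bounds. For $0<\delta\le1$, the logarithm of the covering number of this ball at scale $\delta r$ is at most $\kappa[\mathcal D_m+D_m\log(1/\delta)]$. As $Z(s)=0$, Dudley's inequality gives

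$$\sup_{t\in S_m,\ \rho(t,s)\le r}Z(t)\le\kappa r\big(\sqrt{\mathcal D_m}+\sqrt u\big)$$

with probability at least $1-2e^{-u}$.

We use this with $r=2^j$ and with $u+j$ in place of $u$, for all $j\ge0$. With probability at least $1-4e^{-u}$, every $t\in S_m$ then satisfies, for $\rho=\rho(t,s)$,

$$Z(t)\le\kappa(1+\rho)\Big(\sqrt{\mathcal D_m}+\sqrt{u+\log_2(2+2\rho)}\Big)\le\tfrac34\rho^2+\kappa'(\mathcal D_m+u).$$

Integrating this tail bound proves (5.12).

We conclude by a summation of Kraft's type, as in Barron and Cover (1991). Take $\kappa_3=6\kappa'$ and let

$$\Xi^*=\sup_m\sup_{t\in S_m}[\Xi(t)-n\,pen(m)].$$

Since $\mathcal D_m\ge4\log(3kH)$,

$$\mathbb E\big[e^{\Xi^*/(2\kappa')}\big]\le5\sum_me^{-2\mathcal D_m}\le1,$$

and so $\mathbb E[\Xi^*]\le0$. For any $m$ and $t\in S_m$, the definition of $\hat s$ gives

$$\tfrac14\|\hat s-s\|^2\le\Xi^*/n+\gamma_n(t)-\gamma_n(s)+pen(m)+\varepsilon .$$

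Taking expectations completes the proof. $\square$

### 5.5 Application to classification

We use Warren's (1968) bound, in the version which allows zero signs [Goldberg and Jerrum (1995)]. It implies that $J$ real polynomials of degree at most $r$ in $D$ variables take at most $(8erJ)^D$ sign patterns in $\{-,0,+\}^J$.

**Proof of Theorem 4:** It suffices to consider networks with $\|f\|_\infty=1$. Let

$$\eta=\tfrac14(12nqB)^{-\nu_m},\qquad \ell=25M+\lceil\log_2(1/\eta)\rceil,\qquad G_f=\{|T_\ell f|\le\eta\}.$$

By (5.11), $\|f-T_\ell f\|_\infty\le\eta$. Thus $f$ and $T_\ell f$ have the same sign outside $G_f$. Moreover $G_f\subset\{|f|\le2\eta\}$, so $\mu(G_f)\le1/(6n)$ by (5.9).

The position of $T_\ell f(x)$ relative to $\pm\eta$ is determined by the signs of the two polynomials $U\,T_\ell f\mp\eta U$ in $\omega$. On any $4n$ points the number of such patterns is at most

$$\Delta=(384e\,nD_mH\ell)^{3D_m}.$$

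Hence $V_{m,n}\le\Delta\,2^J$, where $J$ is the largest number of sample points in a single set $G_f$.

Following Vapnik and Chervonenkis (1971), we draw $3n$ further points from $\mu$. Let $\Omega_j$ be the event that some $G_f$ contains at least $j$ of the first $n$ points and none of the others. A given $G_f$ misses the new points with probability at least $1/2$, so $\mathbb P[\Omega_j]\ge\mathbb P[J\ge j]/2$.

On the other hand, the sets $G_f$ have at most $\Delta$ traces on the $4n$ points. A random permutation sends a trace of size at least $j$ into the first $n$ positions with probability at most $4^{-j}$. Thus $\mathbb P[J\ge j]\le2\Delta4^{-j}$, and $\mathbb E[2^J]\le4\Delta$.

We obtain $\mathbb E[V_{m,n}]\le4\Delta^2$. The result follows because $\ell\le(2kH)^\kappa\log(12nqB)$. $\square$

### 5.6 Lower bounds

**Proof of Propositions 1 and 2:** The upper bound in Proposition 1 is Theorem 3 with $B=1$.

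For the lower bounds, let $\chi(u)=\sigma(u+1)-\sigma(u-1)$, $k'=\lfloor k/2\rfloor$ and $h=H/2$ in the logistic case. For hinges, let $\chi(u)=(1-|u|)\vee0$, which is a combination of three of them, and let $k'=\lfloor k/3\rfloor$ and $h=\sqrt n$. In both cases $0\le\chi(u)\le\kappa e^{-|u|}$ and $n\ge h^2$. Also $h/D_m^4$ exceeds any prescribed numerical constant if $\kappa_4$ and $\kappa_7$ are large enough.

For $\theta\in[0,1/(2q)]^q$ put

$$\ell_\theta(x)=\theta_1+\sum_{\iota\ge2}\theta_\iota x_\iota,\qquad e_\theta(x)=\chi\big(h(x_1+\ell_\theta(x))\big).$$

Every combination of $k'$ of these functions belongs to $\bar S_m$. For hinges one moves the factor $h$ into the outer weights. Integrating first in $x_1$ gives

$$\|e_\theta\|^2\ge\frac1{\kappa h},\qquad 0\le\langle e_\theta,e_{\theta'}\rangle\le\frac\kappa h\int e^{-h|\ell_\theta-\ell_{\theta'}|/2}\,d\lambda .$$

Restrict $\theta$ to a grid of mesh $\delta$. For $\theta\ne\theta'$, the difference $\ell_\theta-\ell_{\theta'}$ is either a constant of modulus at least $\delta$ or has a density bounded by $1/(2\delta)$. The last integral is therefore at most $2/(h\delta)$.

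Take $\delta=\kappa k'/h$ with $\kappa$ large. The normalized functions $\bar e_\theta$ then have inner products at most $1/(4k')$. The Gram matrix of any $2k'$ of them has its eigenvalues in $[1/2,3/2]$. The grid has $G\ge(2q\delta)^{-q}\ge k'h^{q/2}$ points.

By the Varshamov–Gilbert bound [Massart (2007), Lemma 4.10], there are at least $(G/k')^{k'/5}$ subsets $A$ of the grid, each of size $k'$, whose pairwise symmetric differences have at least $k'/2$ elements. The functions

$$t_A=\frac{\epsilon}{\sqrt{k'}}\sum_{\theta\in A}\bar e_\theta$$

have mutual squared distances between $\epsilon^2/4$ and $3\epsilon^2$. The Kullback–Leibler divergences between the corresponding sample distributions are at most $3n\epsilon^2/(2\xi^2)$.

Choose $\epsilon^2=c\,\xi^2k'q(\log h)/n$, with $c$ a small numerical constant. Then $\|t_A\|_\infty\le\kappa\epsilon\sqrt{k'h}\le\xi$, so that $t_A\in S_m$. Fano's lemma gives $R_n(S_m)\ge\epsilon^2/\kappa$, which proves both lower bounds. $\square$

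## 6 Appendix

The first lemma is Newton's interpolation formula. Its bound does not depend on the spacing of the nodes.

**Lemma 3** *Let $0<\theta\le1$ and let $\zeta_1,\dots,\zeta_k$ be complex numbers of modulus at most $\theta/2$, not necessarily distinct. There are complex measures $\mu_0,\dots,\mu_{k-1}$ on the circle $|\zeta|=\theta$, with total variations adding up to at most $(3/\theta)^k$, such that*

$$h(\zeta_j)=\sum_{\alpha<k}\zeta_j^\alpha\int h\,d\mu_\alpha$$

*for all $j$ and every $h$ holomorphic near the disc $|\zeta|\le\theta$.*

**Proof:** The polynomial

$$\sum_{\alpha<k}\ \prod_{t\le\alpha}(\zeta-\zeta_t)\cdot\frac1{2\pi i}\oint_{|z|=\theta}\frac{h(z)\,dz}{\prod_{t\le\alpha+1}(z-\zeta_t)}$$

agrees with $h$ at the nodes. In the term of index $\alpha$, the product has coefficients of $l^1$-norm at most $(3/2)^\alpha$, and $h$ is integrated against a measure of total variation at most $2(2/\theta)^\alpha$. Finally $2\sum_{\alpha<k}(3/\theta)^\alpha\le(3/\theta)^k$. $\square$

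The second lemma uses the classical rank argument for matrices close to the identity [see Alon (2009)]. Zhang and Kileel (2023) obtain a related bound by another method. Theirs involves the dimension of the target space, which we cannot afford here.

**Lemma 4** *Let $\Phi$ be a polynomial map of degree at most $r$, $r\ge1$, from $\mathbb R^D$ into a Hilbert space, and let $0<\delta\le1$. A $\delta$-separated subset of its image which lies in the unit ball has at most $(47r/\delta^2)^{2D}$ points.*

**Proof:** Let $\Phi(\omega_1),\dots,\Phi(\omega_J)$ be such a set, with $J\ge2$. Put $t=\lceil4\delta^{-2}\log J\rceil$, which is at most $8\delta^{-2}\log J$, and

$$F_j(\omega)=\big(1-\|\Phi(\omega)-\Phi(\omega_j)\|^2/4\big)^t .$$

Then $F_j(\omega_j)=1$ and $0\le F_j(\omega_{j'})\le1/J$ for $j'\ne j$. The matrix of these values is strictly diagonally dominant, so the $F_j$ are linearly independent. They are polynomials of degree at most $2rt$, whence

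$$J\le\binom{D+2rt}{D}\le\big[e(1+2rt/D)\big]^D .$$

With $u=(\log J)/D$ this gives $e^u\le e(1+16r\delta^{-2}u)\le17e\,r\delta^{-2}e^{u/2}$, and the result follows. $\square$
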